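# Derandomizing Randomized Rounding without the Union Bound

Claude

*Autonomous unpublished manuscript*

Randomized rounding draws one vector independently from each of several lists in $[0,1]^n$ and adds the draws. Pessimistic estimators reproduce deterministically what Chernoff's bound and the union bound prove about this process. We show how to reproduce what the process actually does, up to a small slack. Fix $\varepsilon,c>0$, and suppose that the $n$ coordinates of the sum stay below given limits with probability at least $n^{-c}$. We find, in deterministic polynomial time, a selection that exceeds the $i$th limit by at most $\varepsilon(\sqrt{V_i\ln n}+\ln n)$, where $V_i$ is the variance of the $i$th coordinate. If the limits are met with constant probability, we can instead achieve slack $\varepsilon(\sigma+\ln n)$, where $\sigma$ is the expected largest deviation from the mean. Nothing is assumed about the rounding probabilities or about correlations among the constraints. The exponent of the running time depends on $\varepsilon$ and $c$.

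## MOTIVATIONS AND MAIN RESULTS

Raghavan [15] converted the randomized rounding of Raghavan and Thompson [16] into a deterministic algorithm. His pessimistic estimator is a sum of Chernoff bounds, one for each constraint. He closed by asking whether correlations among the constraints could be exploited, and which other randomized procedures can be made deterministic.

We consider a procedure that needs no analysis at all: *round at random polynomially many times and keep the best outcome*. It benefits from every correlation in the instance, whether or not anyone can prove this. Can a deterministic algorithm keep up with it?

Let $R_i=\sqrt{V_i\ln n}+\ln n$ be the Bernstein deviation of the $i$th constraint. A pessimistic estimator keeps up to within a constant multiple of $R_i$. We reduce that multiple to any fixed $\varepsilon>0$ (Theorem 5). More precisely, limits that are met with probability $\delta\ge n^{-c}$ can be met deterministically with slack

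$$\varepsilon\Big(\sigma+\ln n+\sqrt{V\ln(1/\delta)}\Big),\qquad V=\max_iV_i$$

(Theorem 4). We also estimate the expected largest violation to within $\varepsilon(\sigma+\ln n)$ (Theorem 6). All of this follows from one sample space of polynomial size, which approximates the moment-generating function of the largest violation itself (Theorem 1).

The closest earlier work is of two kinds. For Gaussian processes, Ding, Lee and Peres [3] approximated the expected maximum within a constant factor, and Borst *et al.* [1] computed chaining certificates of the same quality. Meka [12] gave an approximation scheme. It projects to logarithmic dimension and applies the Sudakov–Fernique inequality, so it depends on the variables being Gaussian and produces no integer solution. For uniformly random bits, O'Donnell, Servedio and Tan [14] approximate the probability of a polytope with no slack. Their method takes quasi-polynomial time for constant additive error, and its seed length is polynomial in the reciprocal of the error. The generator of [8] allows other product distributions, but its seed length is at least linear in $n$.

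Other refinements of [15] concern the model of computation [17] or parallelism [6, 7]. Discrepancy methods [11] and the local lemma [13] can outperform independent rounding under structural hypotheses. Those guarantees are incomparable with ours.

Section 1 states the main theorem and collects tools. Section 2 shortens every list to constant length, and Section 3 rounds the short lists with logarithmically many random bits. Sections 4 and 5 derive the algorithms. Our bounds always contain the term $\varepsilon\ln n$, so they do not improve on [15] when the loads are far below $\ln n$. We make no attempt to optimize the running time.

## 1. THE VECTOR SELECTION PROBLEM

An instance consists of distributions $\mu_1,\dots,\mu_r$ on $[0,1]^n$, with $n\ge2$. Each is given as a list of rational vectors with rational probabilities. A *selection* takes one vector from each list, and its *load vector* is their sum. Randomized rounding draws $X_j\sim\mu_j$ independently. Write $\bar x_j=EX_j$ and

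$$\Psi=\sum_jX_j,\qquad s=E\Psi,\qquad V_i=\operatorname{Var}\Psi_i,\qquad V=\max_iV_i,\qquad\sigma=E\|\Psi-s\|,$$

where $\|\cdot\|$ is the maximum norm. For a random vector $Y$ and limits $b\in\mathbb R^n$, let

$$\Phi_\lambda(Y,b)=\frac1\lambda\ln E\exp\Big(\lambda\max_i(Y_i-b_i)\Big).\tag{1.1}$$

At $\lambda=0$ we read such formulas as limits, so $\Phi_0$ is the expected largest violation. Negative $\lambda$ gives weight to unusually good outcomes.

**THEOREM 1.** *Fix $0<\varepsilon<1$. Suppose we are given an instance and a rational $\lambda$ with*

$$|\lambda|\big(\sqrt{V\ln n}+\ln n\big)\le\varepsilon^{-1}\ln n.\tag{1.2}$$

*In deterministic polynomial time we can compute a distribution on polynomially many selections whose load vector $Y$ satisfies, for every $b\in\mathbb R^n$,*

$$|\Phi_\lambda(Y,b)-\Phi_\lambda(\Psi,b)|\le\varepsilon(\sigma+\ln n+|\lambda|V).\tag{1.3}$$

The proof occupies Sections 1–3. There $C$ denotes constants that depend only on $\varepsilon$, and subscripts show further dependence. Every vector is given a zeroth coordinate $y_0=0$, and $y_{ii'}$ means $y_i-y_{i'}$. We write $|U|_m=(E|U|^m)^{1/m}$ for a random number, and $|Z|_m=(E\|Z\|^m)^{1/m}$ for a random vector. For a probability vector $g$, $\operatorname{Var}_gy$ is the variance of $y_i$ when $i\sim g$.

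### 1.1. The Scale of the Errors

Let $\Gamma$ be a centered Gaussian vector with covariance $\operatorname{Cov}\Psi+(\ln n)I$. Put

$$d(i,i')^2=E\Gamma_{ii'}^2,\quad\bar V=V+\ln n,\quad w=E\|\Gamma\|,\quad\Delta=w+|\lambda|\bar V,\quad m_0=2+|\lambda|\Delta.$$

For distinct $i,i'\in\{0,\dots,n\}$ we have $\ln n\le d(i,i')^2\le4\bar V$. Standard Gaussian estimates give $\ln n+\sqrt{\bar V}\le Cw$ and $w\le C\sqrt{\bar V\ln n}$. With (1.2), these imply

$$|\lambda|\le C,\qquad m_0\le C\ln n,\qquad w+\sqrt{m_0\bar V}+m_0\le C\Delta.\tag{1.4}$$

**LEMMA 1.** *We have $w\le C(\sigma+\ln n)$, and hence $\Delta\le C(\sigma+\ln n+|\lambda|V)$.*

*Proof.* Extend each vector $y$ to the $2n$ coordinates $\pm y_i$, and let $F_1(y)=\ln\sum e^{\pm y_i}$. Adding $z$ to $y$ increases $F_1$ by $\ln\langle g,e^z\rangle$, where $g$ is a probability vector determined by $y$.

For $z=X_j-\bar x_j$, the entries lie in $[-1,1]$. The expected increase is therefore at least $c_0E\operatorname{Var}_gz$, with $c_0>0$ absolute.

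Now let $z'$ be centered Gaussian with the covariance of $z$, and put $\varsigma_i=E(z_i-\langle g,z\rangle)^2\le4$. For $t\le1/2$, Jensen's inequality bounds the expected increase from $tz'$ by

$$\ln\sum_ig_ie^{t^2\varsigma_i/2}\le t^2E\operatorname{Var}_gz.$$

Take $t=\min(1/2,\sqrt{c_0})$ and replace the summands of $\Psi-s$ one at a time. The Gaussian vector with covariance $\operatorname{Cov}\Psi$ thus has expected norm at most $(\sigma+\ln2n)/t$. The remaining part of $\Gamma$ contributes $O(\ln n)$. ∎

We use generic chaining in the following form. Let $\iota\in\{0,1\}$, and suppose that

$$|Z_{ii'}|_m\le\kappa\big(\sqrt m\,d(i,i')+\iota m\big)\qquad\text{for all }0\le i<i'\le n,\ m\ge2.\tag{1.5}$$

Then

$$|Z|_m\le C\kappa\big(w+\sqrt{m\bar V}+\iota m\big)\quad(m\ge2),\qquad\text{so that}\qquad|Z|_{m_0}\le C\kappa\Delta.\tag{1.6}$$

This is [4, Theorems 3.2 and 3.5], combined with Talagrand's bound $\gamma_2(d)\le Cw$ [18] and the bound $\gamma_1\le C\ln n$ for the discrete metric. If (1.5) holds with $\iota=0$, we call $Z$ *$\kappa$-subgaussian*. For a complex vector, this refers to its real and imaginary parts.

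Call $Z$ *tame* if $E\exp(t|\lambda|\,\|Z\|)\le\exp(C_tm_0)$ for each constant $t$. Tameness is preserved by sums of boundedly many vectors and by convex combinations. Two kinds of vector are tame.

(a) A $\kappa$-subgaussian vector, with constants depending on $\kappa$. This follows by integrating the tail bound given by (1.6).

(b) A sum $Z$ of independent centered vectors in $[-1,1]^n$ with $\operatorname{Var}Z_{ii'}\le Cd(i,i')^2$. Bernstein's inequality gives (1.5) with $\iota=1$, which suffices when $t|\lambda|$ is below a small constant. Otherwise $\bar V\le C_t\lambda^2\bar V\le C_tm_0$, and Bennett's inequality gives $Ee^{t|\lambda|\|Z\|}\le2n\,e^{C_t\bar V}$.

### 1.2. Comparing Two Roundings

Fix $b$, let $\beta=2/\varepsilon$, and define

$$F(y)=\frac1\beta\ln\sum_{i=1}^ne^{\beta(y_i+s_i-b_i)},\qquad\Phi(Z)=\frac1\lambda\ln Ee^{\lambda F(Z)}.$$

Then

$$0\le\Phi(Y-s)-\Phi_\lambda(Y,b)\le(\varepsilon/2)\ln n.\tag{1.7}$$

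The gradient $g=\nabla F$ is a probability vector. The Hessian is the quadratic form $y\mapsto\frac\beta2\sum_{i,i'}g_ig_{i'}y_{ii'}^2$. The *tilt by $Z$* is the probability measure with density proportional to $e^{\lambda F(Z)}$. We denote its expectation by $E^*$.

**LEMMA 2.** *Let $Z$ and $Z'$ be tame. With constants that depend also on their tameness, the following hold.*

(a) *Under the tilt by $Z$, for every random variable $U$ and event $\mathcal E$,*

$$E^*|U|\le C|U|_{m_0},\qquad E^*U\le Cm_0+\ln Ee^U,\qquad\Pr\nolimits^*[\mathcal E]\le n^C\Pr[\mathcal E]^{1/2}.$$

(b) $|\Phi(Z)-\Phi(Z')|\le C|Z-Z'|_{m_0}$.

(c) *If $\Gamma$ is independent of $Z$ and $0<\eta\le1$, then under the tilt by $Z+\eta\Gamma$, with $g=\nabla F(Z+\eta\Gamma)$,*

$$E^*\sum_{i,i'}g_ig_{i'}d(i,i')^2\le C\Delta/\eta.$$

*Proof.* Since $|F(Z)-F(0)|\le\|Z\|$, the density $f$ of the tilt satisfies $Ef^2\le e^{Cm_0}$. Interpolating with $Ef=1$ bounds its norm of order $m_0/(m_0-1)$ by $C$. Hölder's inequality now gives the first claim in (a). The second follows from $E^*U\le E^*\ln f+\ln Ee^U$ and $E^*\ln f\le\ln Ef^2$. The third is the Cauchy–Schwarz inequality together with (1.4).

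The derivative of $\Phi((1-t)Z+tZ')$ is $E^*\langle g,Z'-Z\rangle$, under the tilt by $(1-t)Z+tZ'$. So (a) implies (b).

For (c), Gaussian integration by parts gives

$$E^*\langle g,\Gamma\rangle=\eta E^*\Big[\frac\beta2\sum g_ig_{i'}d(i,i')^2+\lambda\,g^{T}(\operatorname{Cov}\Gamma)g\Big].$$

The left side is at most $C\Delta$ by (a) and (1.6), and $0\le g^T(\operatorname{Cov}\Gamma)g\le\bar V$. ∎

Part (c) is what replaces the union bound. After a little noise is added, the constraints that compete for the maximum are close to one another on average. We can therefore afford errors that are a small multiple of $d(i,i')^2$.

### 1.3. Small Sample Spaces

Let $\omega_1,\dots,\omega_r$ be independent, each with an explicit distribution of polynomial size. A *test* is an entry of a product $M_1(\omega_1)\cdots M_r(\omega_r)$ of matrices of polynomial order. The entries of these matrices must be computable in polynomial time to polynomially many bits. The next lemma uses the support-reduction idea of [9, 10].

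**LEMMA 3.** *Given polynomially many tests and a polynomially bounded integer $N$, we can compute in polynomial time a distribution for $\omega$, of polynomial support, that preserves the expectation of each test to within $2^{-N}$.*

*Proof.* Round the matrix entries to sufficiently many bits. Suppose that we have a small distribution on $(\omega_1,\dots,\omega_j)$ that preserves the expectations of all partial products. Its product with the law of $\omega_{j+1}$ preserves the next partial products. These requirements are polynomially many linear equations in the probabilities, so we may pass to a basic feasible solution. The coefficients and right sides of the equations do not involve the earlier probabilities. Bit lengths therefore stay polynomial. ∎

We use three kinds of test. The first is a product $\prod_jf_j(\omega_j)$.

For the second, take $u$ sums over $j$ whose $j$th terms depend only on $\omega_j$ and on auxiliary randomness private to $j$. By the binomial theorem, their mixed moments of degree at most $m$, conditional on $\omega$, are tests of order $\binom{u+m}m$.

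Third, if the matrix entries are polynomials of polynomial degree in a parameter, then each coefficient of the product is a test. So we can handle all values of the parameter in $[0,1]$ at once.

In particular, let $Z$ be such a sum, with bounded terms, and let $\kappa$ be constant. If $Z$ satisfies (1.5), we can make it do so under the small distribution, at the cost of a constant factor in $\kappa$. Only the even moments of order $O(r^2/\kappa^2)$ need testing, since (1.5) is trivial beyond that.

## 2. SHORTENING THE LISTS

**THEOREM 2.** *For each fixed $\varepsilon_1>0$ there is a constant $L$ such that, in polynomial time, we can choose $L$ vectors from each list, with repetition, with the following property. Let $\nu_j$ be uniform on the vectors chosen from the $j$th list, and let $\Psi'$ be the sum of independent draws from the $\nu_j$. Then*

$$\sum_j\int(x-\bar x_j)_{ii'}^2\,d\nu_j(x)\le Cd(i,i')^2\qquad(0\le i,i'\le n),\tag{2.1}$$

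*and $|\Phi(\Psi'-s)-\Phi(\Psi-s)|\le\varepsilon_1\Delta$ for every $b$.*

We move continuously from the $\mu_j$ to the $\nu_j$. The rate of change of $\Phi$ turns out to depend, up to a small error, on only a constant number of constraints at a time. Similar interpolations are used for diluted spin systems [5].

### 2.1. The Effect of Changing One Vector

Let $g$ be the gradient of $F$ at some point. Moving from that point by $y\in[-1,1]^n$ multiplies $e^{\lambda F}$ by $\langle g,e^{\beta y}\rangle^{\lambda/\beta}$. Define $\rho_g$ by

$$\frac{\langle g,e^{\beta y}\rangle^{\lambda/\beta}-1}\lambda=\langle g,y\rangle+\rho_g(y).$$

Since $\beta^{-1}\ln\langle g,e^{\beta y}\rangle=\langle g,y\rangle+O(\operatorname{Var}_gy)$, Taylor's theorem gives

$$|\rho_g(y)|\le C\big(\operatorname{Var}_gy+|\lambda|\langle g,y\rangle^2\big).\tag{2.2}$$

For a $K$-tuple $I=(i_1,\dots,i_K)$, let $\rho_I$ denote $\rho_g$ for the empirical distribution of $I$. If the entries of $I$ are drawn independently from $g$, then

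$$|E_I\rho_I(y)-\rho_g(y)|\le\frac CK\operatorname{Var}_gy.\tag{2.3}$$

Indeed, the linear term is unbiased. The empirical mean of $e^{\beta y_i}$ is unbiased and has variance at most $C\operatorname{Var}_g(y)/K$. The function $(z^{\lambda/\beta}-1)/\lambda$ has a bounded second derivative on $[e^{-\beta},e^\beta]$.

### 2.2. Choosing the Lists

For the moment, let $\omega_j$ consist of $L$ independent draws from $\mu_j$. Given $\omega$ and $t\in[0,1]$, draw $Y_j$ independently from $(1-t)\mu_j+t\nu_j$. Define

$$W_I=\sum_j\int\rho_I(x-Y_j)\,d(\nu_j-\mu_j)(x),\qquad A_I=\frac1{K^2}\sum_{a,a'}d(i_a,i_{a'})^2+|\lambda|\bar V.$$

We claim that there is a constant $C_1$, independent of $K$ and $L$, such that

$$E\exp\big(\pm\sqrt L\,W_I\big)\le\exp(C_1A_I).\tag{2.4}$$

To see this, put $\bar\rho_j(y)=\int|\rho_I(x-y)|\,d\mu_j(x)\le C$. The vector $Y_j$ is either a fresh draw or one of the $L$ draws. Condition on which it is, and on $Y_j=y$. Since $\rho_I(0)=0$, the $j$th term of $W_I$ is then $1/L$ times a sum of at most $L$ independent centered variables, plus a number of size at most $\bar\rho_j(y)/L$. These variables are bounded by $C$ and have variance at most $C\bar\rho_j(y)$. The conditional exponential moment of the $j$th term is therefore at most $\exp(C\bar\rho_j(y))\le1+C\bar\rho_j(y)$, with a larger $C$. Unconditionally $Y_j\sim\mu_j$, and (2.2) gives $\sum_jE\bar\rho_j(Y_j)\le CA_I$. This proves (2.4).

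Consequently the quantity

$$\mathcal C(\omega)=\int_0^1\sum_{I,\pm}E\big[\exp\big(\pm\sqrt L\,W_I-C_1A_I\big)\,\big|\,\omega\big]\,dt$$

has expectation at most $2n^K$.

Next, one quarter of the left side of (2.1) is a sum of independent terms in $[0,1]$, of total mean at most $d(i,i')^2/4$. Its exponential has mean at most $\exp(d(i,i')^2/2)$. Since $d(i,i')^2\ge\ln n$ for $i\ne i'$, Markov's inequality shows that (2.1) holds for all pairs with probability at least $0.9$.

Finally, let $s'=E[\Psi'\mid\omega]$. By Bernstein's inequality, $s'-s$ satisfies (1.5) with $\iota=1$ and $\kappa=C/\sqrt L$. So $E\|s'-s\|\le Cw/\sqrt L$.

Each of these three conclusions rests on polynomially many tests. They therefore hold, up to constants, under a small distribution from Lemma 3. Among its points that satisfy (2.1) and $\mathcal C(\omega)\le Cn^K$, choose one that minimizes $\|s'-s\|$. For this point,

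$$\|s'-s\|\le Cw/\sqrt L.\tag{2.5}$$

### 2.3. The Interpolation

Fix this $\omega$, and let $Z_t=\sum_jY_j-s$. By (2.1) and (2.5), $Z_t$ is tame with constants independent of $K$ and $L$. Let $\Gamma$ be independent of $Z_t$, and use the tilt by $Z_t+\eta\Gamma$. Differentiating the product measure gives

$$\frac d{dt}\Phi(Z_t+\eta\Gamma)=E^*\Big[\langle g,s'-s\rangle+\sum_j\int\rho_g(x-Y_j)\,d(\nu_j-\mu_j)(x)\Big].\tag{2.6}$$

By (2.3), the sum over $j$ differs from $E_IW_I$ by at most

$$\frac CK\sum_{i,i'}g_ig_{i'}\sum_j\int(x-Y_j)_{ii'}^2\,d(\nu_j+\mu_j)(x)\le\frac CK\sum_{i,i'}g_ig_{i'}\big(d(i,i')^2+U_{ii'}\big),\tag{2.7}$$

where $U_{ii'}=\frac14\sum_j(Y_j-\bar x_j)_{ii'}^2$. By (2.1), $Ee^{U_{ii'}}\le e^{Cd(i,i')^2}$. Lemma 2(a) now gives

$$E^*\max_{i,i'}\big(U_{ii'}-Cd(i,i')^2\big)\le C\ln n.$$

With Lemma 2(c), the tilted expectation of (2.7) is at most $C\Delta/(K\eta)$.

Similarly, Lemma 2(a), the bound on $\mathcal C(\omega)$ and the concavity of the logarithm give

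$$\int_0^1E^*\max_I\big(\sqrt L\,|W_I|-C_1A_I\big)\,dt\le CK\ln n.$$

Also $E^*E_IA_I\le C\Delta/\eta$ by Lemma 2(c). Integrate (2.6), and remove the noise $\eta\Gamma$ at both ends by Lemma 2(b). We obtain

$$|\Phi(Z_1)-\Phi(Z_0)|\le C\Delta\Big(\eta+\frac1{K\eta}+\frac1{\eta\sqrt L}+\frac K{\sqrt L}\Big).$$

Choosing $\eta$, then $K$, then $L$ proves Theorem 2. ∎

## 3. ROUNDING THE SHORT LISTS

**THEOREM 3.** *Fix $L$ and $\varepsilon_1>0$. Let the $\nu_j$ be uniform on lists of length $L$ and satisfy (2.1). In polynomial time we can compute a distribution on polynomially many selections whose load vector $Y$ satisfies $|\Phi(Y-s)-\Phi(\Psi'-s)|\le\varepsilon_1\Delta$ for every $b$.*

As in Meka's algorithm [12], we replace independent randomness by randomness of logarithmic dimension. Here the projection acts on angles, and each angle determines a selection. We compare the two processes by extending the interpolation proof of the Sudakov–Fernique inequality (see [2]).

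### 3.1. The Construction

Since $b$ is arbitrary, we may absorb $s'-s$ into $b$ and center everything at $s'=E\Psi'$. Divide the circle $\mathbb R/\mathbb Z$ into $L$ equal half-open arcs, one for each entry of a list. Let $P_j(\theta)$ be the vector of the $j$th list that corresponds to $\theta$, minus the mean of that list. For a pair $i,i'$, put $v_j=\sup_\theta|P_j(\theta)_{ii'}|$. By (2.1),

$$\sum_jv_j^2\le CL\,d(i,i')^2.\tag{3.1}$$

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let

$$H_j(\theta)=\sum_{0<|h|\le D}\hat H_j(h)\,e(h\theta)$$

be the Fejér mean of $P_j$ of degree $D$. Both $|H_j(\theta)_{ii'}|$ and $|\hat H_j(h)_{ii'}|$ are at most $v_j$. For a vector $\theta$ of $r$ angles, put

$$P(\theta)=\sum_jP_j(\theta_j),\qquad H(\theta)=\sum_jH_j(\theta_j),\qquad H^h(\theta)=\sum_j\hat H_j(h)e(h\theta_j).$$

If $U$ is a vector of independent uniform angles, then $P(U)$ is distributed as $\Psi'-s'$.

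We shall choose integer constants $D$, $T$ and $1/\xi$, in that order, with $D^2T\xi^2$ small. Last we choose an integer $1/\alpha$ such that $k=T/\alpha^2$ is a large constant times $\ln(nr)$. Let $M=(D+1)L/(\alpha\xi)$.

The $j$th *seed* is $\omega_j=(\varphi_j,a_j)$. Here $\varphi_j$ is uniform on the multiples of $1/M$ in the circle, and $a_j$ is independent of it and uniform on $\{\pm1\}^k$. For $\gamma\in[-1,1]^k$, define

$$\theta_j(\gamma)=\varphi_j+\alpha\langle a_j,\gamma\rangle.$$

Let $\mathcal G=(\xi\mathbb Z\cap[-1,1])^k$, a grid of polynomial size. For $c\in\mathcal G$, the angle $\theta_j(c)$ is uniform on the multiples of $1/M$ and *independent of $a_j$*.

The algorithm draws the seeds from a small distribution specified below. Independently, it draws $c$ by rounding a uniform $\gamma\in[-1,1]^k$ down to $\mathcal G$. From the $j$th list it selects the vector corresponding to $\theta_j(c)$. Thus $Y-s'=P(\theta(c))$, and there are polynomially many outcomes.

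### 3.2. What the Seeds Must Satisfy

We need a simple fact. If $X$ is centered, $|X|\le v$ and $EX^2\le\delta v^2$, then

$$Ee^{tX}\le e^{\kappa^2v^2t^2/2}\quad\text{for all }t,\qquad\text{where }\kappa=\kappa(\delta)\to0\text{ as }\delta\to0.\tag{3.2}$$

For $|t|v\ge2/\kappa^2$ this is trivial. For smaller $t$ it follows from $e^x\le1+x+x^2e^{|x|}/2$, once $\delta\le\kappa^2e^{-2/\kappa^2}$.

Let $N_1,\dots,N_r$ be independent standard Gaussians, used only in the analysis. Put $\epsilon_t=\sqrt{(1-t)T/3}$ for $0\le t\le1$. Fix an even integer $m\le k$. Independent seeds have the following properties, for all $c,c'\in\mathcal G$ and $0<|h|,|h'|\le D$.

**(S1)** $P(\theta(c))$ and $H^h(\theta(c))$ are $C_L$-subgaussian.

This follows from Hoeffding's inequality and (3.1). The terms are centered by the choice of $M$.

**(S2)** $P(\theta(c))-H(\theta(c))$ is $\kappa_D$-subgaussian, where $\kappa_D\to0$ as $D\to\infty$ with $L$ fixed.

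Indeed, $|(P_j-H_j)_{ii'}|\le2v_j$ everywhere. For any $\delta>0$ and large $D$, it is at most $\delta v_j$ at distance more than $\delta$ from the ends of the arcs. So (3.2) applies. The same argument covers $P(U)-H(U)$.

**(S3)** If $c,c'$ are corners of one cell of $\mathcal G$, then $H^h(\theta(c))-H^h(\theta(c'))$ is $C_LD\sqrt T\xi$-subgaussian.

The $j$th term of an increment is centered, and has size at most $2\pi D\alpha v_j|\langle a_j,c-c'\rangle|$. Moreover $\alpha\|c-c'\|_2\le\sqrt T\xi$.

**(S4)** Fix $i,i'$, a set $J\subseteq\{1,\dots,k\}$, and $t\in[0,1]$. Put

$$z_j^{h,c}=\operatorname{Re}\Big[2\pi\sqrt{-1}\,h\,\hat H_j(h)_{ii'}\,e\big(h(\theta_j(c)+\epsilon_tN_j)\big)\Big].$$

Then

$$Q=\frac1k\sum_{l\in J}\sum_{j\ne j'}a_{jl}\,a_{j'l}\,z_j^{h,c}z_{j'}^{h',c'}\qquad\text{satisfies}\qquad|Q|_m\le C_{L,D}\sqrt{m/k}\;d(i,i')^2.$$

To prove this we decouple, as in [19, Chapter 6]. The sum over $j\ne j'$ is four times the average, over all $S\subseteq\{1,\dots,r\}$, of the sum over $j\in S$ and $j'\notin S$. Fix $S$. The two sides involve different seeds, and on each side the $z$'s are independent of the $a$'s. Given the $z$'s, we have $1/k$ times a sum of at most $k$ independent terms. Each term is a product of two independent Rademacher sums. Bernstein's inequality bounds the $m$th moment norm by $C\sqrt{m/k}\,\|z^{h,c}\|_2\|z^{h',c'}\|_2$. Now use (3.1).

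All four properties can be imposed by Lemma 3. For (S1)–(S3), this was noted in Section 1.3. For (S4), $Q^m$ is a polynomial of degree at most $2m$ in the $2k+1$ sums

$$\sum_ja_{jl}z_j^{h,c},\qquad\sum_ja_{jl}z_j^{h',c'},\qquad\sum_jz_j^{h,c}z_j^{h',c'}.$$

The matrices therefore have order at most $2^{4k+1}$. After averaging over $N_j$, their entries are polynomials of degree at most $(4mD)^2$ in $\exp(-2\pi^2\epsilon_t^2)$. There are polynomially many choices of $i,i',h,h',c,c',J$.

From now on, the seeds come from a small distribution that satisfies (S1)–(S4).

### 3.3. Between the Grid Points

The seeds were tested only on $\mathcal G$, but the interpolation needs all $\gamma\in[-1,1]^k$. An exact identity bridges the gap. For $0\le y\le\xi$ and either sign,

$$e^{\pm\sqrt{-1}\,\psi y}=\frac{\sin\psi(\xi-y)}{\sin\psi\xi}+\frac{\sin\psi y}{\sin\psi\xi}\,e^{\pm\sqrt{-1}\,\psi\xi}.$$

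When $0<|\psi\xi|\le1$, the two coefficients are nonnegative. Their sum lies between $1$ and $1/\cos(\psi\xi/2)$, and they do not depend on the sign. Take $\psi=2\pi h\alpha$ and multiply over the $k$ coordinates. For all seeds and all $j$,

$$e(h\theta_j(\gamma))=\sum_c\chi_{h,\gamma}(c)\,e(h\theta_j(c)).\tag{3.3}$$

The sum is over the corners of the cell containing $\gamma$. The weights are nonnegative, do not depend on the seeds, and satisfy

$$1\le\sum_c\chi_{h,\gamma}(c)\le e^{CD^2T\xi^2}\le2.\tag{3.4}$$

### 3.4. The Interpolation

Let $\gamma$ be uniform on $[-1,1]^k$, and define

$$\vartheta_j=\theta_j(\sqrt t\,\gamma)+\epsilon_tN_j,\qquad Z_t=H(\vartheta).$$

Condition on $\gamma$ and the seeds. The mean of $H^h(\vartheta)$ is a multiple, at most $1$, of $H^h(\theta(\sqrt t\gamma))$. The remainder is a sum of independent centered terms whose increments are bounded by $2v_j$. By (S1), (3.3) and (3.4), each $H^h(\vartheta)$ is therefore $C_L$-subgaussian. So $Z_t$ and $Z_t''=\sum_jH_j''(\vartheta_j)$ are $C_{L,D}$-subgaussian.

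**LEMMA 4.** *For any fixed $\varepsilon_2>0$, we can take $m,k=O(\ln nr)$ so that $|\Phi(Z_1)-\Phi(Z_0)|\le\varepsilon_2\Delta$.*

*Proof.* By Lemma 2(b), adding an independent $\eta\Gamma$ changes each term by at most $C_{L,D}\eta\Delta$. Fix $\eta$ to make this small.

For $y$ uniform on $[-1,1]$ and smooth $f$, we have $E[yf(y)]=E[\tau(y)f'(y)]$. Here $\tau(y)=(1-y^2)/2$, which has mean $1/3$. Define

$$B_{jj'}=\frac1k\sum_l\tau(\gamma_l)a_{jl}a_{j'l}-\frac13\mathbf 1_{j=j'}.$$

Every diagonal entry of $B$ equals $\zeta=k^{-1}\sum_l\tau(\gamma_l)-1/3$. Let $\Xi(\vartheta)=\exp(\lambda F(H(\vartheta)+\eta\Gamma))$. Integrating by parts in each $\gamma_l$ and each $N_j$ gives, for $0<t<1$,

$$\frac d{dt}E\,\Xi(\vartheta)=\frac T2\,E\sum_{j,j'}B_{jj'}\,\partial_j\partial_{j'}\Xi(\vartheta).$$

Put $u_j^{ii'}=H_j'(\vartheta_j)_{ii'}$ and $q_{ii'}=(u^{ii'})^TBu^{ii'}$. By the chain rule and polarization, under the tilt by $Z_t+\eta\Gamma$,

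$$\frac d{dt}\Phi(Z_t+\eta\Gamma)=\frac T2E^*\Big[\sum_{i,i'}g_ig_{i'}\Big(\frac\beta2q_{ii'}+\frac\lambda2(q_{i0}+q_{i'0}-q_{ii'})\Big)+\zeta\langle g,Z_t''\rangle\Big].\tag{3.5}$$

We now bound $q_{ii'}$. Given $\gamma$, (3.3) expresses $u^{ii'}$ as a combination of the vectors $z^{h,c}$, with total weight at most $4D$. The off-diagonal part of $B$ is an average of the matrices in (S4): put $l$ into $J$ with probability $\tau(\gamma_l)$. The diagonal contributes $\zeta\|u^{ii'}\|_2^2$, where $\|u^{ii'}\|_2^2\le C_{L,D}d(i,i')^2$. Minkowski's inequality and Hoeffding's inequality give

$$|\zeta|_m\le C\sqrt{m/k},\qquad|q_{ii'}|_m\le C_{L,D}\sqrt{m/k}\;d(i,i')^2.$$

Given constants $\eta_0$ and $A$, take $m$ to be a large multiple of $\ln(nr)$, and $k$ a large multiple of $m$. By Markov's inequality, outside an event $\mathcal E$ of probability at most $(nr)^{-A}$,

$$|\zeta|\le\eta_0\qquad\text{and}\qquad|q_{ii'}|\le\eta_0\,d(i,i')^2\quad\text{for all }i,i'.$$

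Outside $\mathcal E$, the bracket in (3.5) has size at most

$$C\eta_0\Big(\sum g_ig_{i'}d(i,i')^2+|\lambda|\bar V+\|Z_t''\|\Big).$$

By Lemma 2(a) and (c), this has tilted expectation at most $C_{L,D}\eta_0\Delta/\eta$.

On $\mathcal E$, the bracket has size at most $C_{L,D}(nr)^2$, since $B$ has operator norm at most $r$. Lemma 2(a) gives $\Pr^*[\mathcal E]\le n^{C_{L,D}}(nr)^{-A/2}$. Choose $\eta_0$ small and $A$ large, and integrate (3.5). ∎

### 3.5. Completing the Proof

*Proof of Theorem 3.* We compare consecutive members of the chain

$$P(\theta(c)),\quad H(\theta(c)),\quad Z_1,\quad Z_0,\quad H(U),\quad P(U).$$

The first and last steps change $\Phi$ by at most $C_L\kappa_D\Delta$. This follows from (S1), (S2), (1.6) and Lemma 2(b). Choose $D$ to make it small.

For the fourth step, note that $Z_0=H(\varphi+\sqrt{T/3}\,N)$. Given the seeds, each of these angles is within total variation distance

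$$\delta_T=\sum_{h\ne0}e^{-2\pi^2h^2T/3}$$

of uniform. Couple it with $U_j$ accordingly, independently for different $j$. The conditional mean of $Z_0-H(U)$ is then

$$\sum_he^{-2\pi^2h^2T/3}H^h(\theta(0)),$$

which is $C_L\delta_T$-subgaussian by (S1). The remainder is a sum of conditionally independent centered terms. Their increments are bounded by $4v_j$ and have variance at most $4\delta_Tv_j^2$. By (3.2), the subgaussian constant of $Z_0-H(U)$ tends to zero as $T\to\infty$. Using (1.6) and Lemma 2(b), choose $T$ to make this step small.

For the second step, recall that $Z_1=H(\theta(\gamma))$ and that $c$ is a corner of the cell containing $\gamma$. By (3.3), (3.4), (S1) and (S3), the difference $Z_1-H(\theta(c))$ is $C_{L,D,T}\,\xi$-subgaussian. Choose $\xi$ to make this step small.

The third step is Lemma 4, which determines $m$ and $k$. None of these choices, and none of the tests, depends on $b$. ∎

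*Proof of Theorem 1.* Apply Theorems 2 and 3 in turn, and then (1.7). The total error is at most $2\varepsilon_1\Delta+(\varepsilon/2)\ln n$. By Lemma 1, this is within (1.3) when $\varepsilon_1$ is small enough. ∎

## 4. FINDING A GOOD ROUNDING

Inequalities between vectors are meant coordinatewise.

**THEOREM 4.** *Fix $0<\varepsilon<1$ and $c\ge1$. In deterministic polynomial time we can compute a list of selections with the following property. Whenever $n^{-c}\le\delta\le1/2$ and $\Pr[\Psi\le b]\ge\delta$, some listed selection has a load vector $y$ with*

$$y_i\le b_i+\varepsilon\Big(\sigma+\ln n+\sqrt{V\ln(1/\delta)}\Big)\qquad(1\le i\le n).\tag{4.1}$$

*Proof.* Write $\ell=\ln(1/\delta)$ and $\Theta=\sigma+\ln n+\sqrt{V\ell}$. Let $t$ be a power of two with

$$\frac{2\ell}{\varepsilon\Theta}\le t<\frac{4\ell}{\varepsilon\Theta}.$$

Then $tV\le4\Theta/\varepsilon$ and $t(\sqrt{V\ln n}+\ln n)\le(8c/\varepsilon)\ln n$. So Theorem 1 applies with $\lambda=-t$ and accuracy $\varepsilon'=\varepsilon^2/(10c)$.

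The hypothesis gives $\Phi_{-t}(\Psi,b)\le\ell/t\le\varepsilon\Theta/2$. Hence

$$\Phi_{-t}(Y,b)\le\varepsilon\Theta/2+\varepsilon'(\Theta+4\Theta/\varepsilon)\le\varepsilon\Theta.$$

Some point in the support of $Y$ has $\max_i(y_i-b_i)\le\Phi_{-t}(Y,b)$.

The algorithm does not know $\Theta$. But $t$ is at least inverse polynomial in $nr$, so it can try every admissible power of two and output the union of the supports. ∎

Since $\sqrt V=O(\sigma+\ln n)$ by Lemma 1, the slack in (4.1) can be taken to be $\varepsilon(\sigma+\ln n)$ when $\delta$ is constant.

Rescaling gives a separate slack for each constraint. Let $R$ be the vector with entries $R_i=\sqrt{V_i\ln n}+\ln n$.

**THEOREM 5.** *Fix $0<\varepsilon<1$ and $c\ge1$. The following can be done in deterministic polynomial time.*

(a) *We can list selections so that, whenever $\Pr[\Psi\le b]\ge n^{-c}$, some listed selection has a load vector $y\le b+\varepsilon R$.*

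(b) *Given a rational $b$, we can compute a number $\hat P$ with*

$$n^{-\varepsilon}\Pr[\Psi\le b]\le\hat P\le n^{\varepsilon}\big(\Pr[\Psi\le b+\varepsilon R]+n^{-c}\big).$$

*Proof.* Multiply coordinate $i$ by a rational between $\ln n/(2R_i)$ and $\ln n/R_i$. The entries stay in $[0,1]$, every variance is at most $\ln n$, and Bernstein's inequality gives $\sigma=O(\ln n)$. Part (a) is now Theorem 4 with a smaller $\varepsilon$.

For (b), also add a coordinate that is always zero and has limit zero, so that the largest violation is nonnegative. Let $t=\lceil2c/\varepsilon\rceil$. In the new instance, $\exp(-t\,\Phi_{-t}(\Psi,b))$ lies between the probabilities $\Pr[\Psi\le b]$ and $\Pr[\Psi\le b+\varepsilon R]+n^{-c}$ of the original instance. Theorem 1, with a small enough constant accuracy, determines it within a factor $n^\varepsilon$. ∎

**THEOREM 6.** *Fix $0<\varepsilon<1$. Given a rational $b$, we can compute $E\max_i(\Psi_i-b_i)$ to within $\varepsilon(\sigma+\ln n)$ in deterministic polynomial time. We can also find a selection whose largest violation exceeds this expectation by at most the same amount.*

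*Proof.* Take $\lambda=0$ in Theorem 1. Output the mean over the sample space, and its best point. ∎

## 5. LATTICE APPROXIMATION, ROUTING AND PACKING

In the lattice approximation problem of [15], the data are an $n\times r$ matrix $(c_{ij})$ with entries in $[0,1]$ and a vector $p\in[0,1]^r$. Let $s_i=\sum_jc_{ij}p_j$. The discrepancies of $q\in\{0,1\}^r$ are $\Delta_i(q)=|\sum_jc_{ij}(p_j-q_j)|$. Randomized rounding sets $q_j=1$ with probability $p_j$, independently.

**THEOREM 7.** *Fix $0<\varepsilon<1$ and $c\ge1$, and let the data be rational.*

(a) *Suppose randomized rounding meets given tolerances $\Delta_i\le t_i$, for all $i$, with probability at least $n^{-c}$. Then we can find in deterministic polynomial time a vector $q$ with*

$$\Delta_i(q)\le t_i+\varepsilon\big(\sqrt{s_i\ln n}+\ln n\big)\qquad(1\le i\le n).$$

(b) *We can always find in deterministic polynomial time a vector $q$ with*

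$$\max_i\Delta_i(q)\le(1+\varepsilon)\,E\max_i\Delta_i+\varepsilon\ln n,$$

*where the expectation refers to randomized rounding.*

*Proof.* Let $X_j$ have the $2n$ coordinates $c_{ij}q_j$ and $1-c_{ij}q_j$. The two loads belonging to row $i$ have variance at most $s_i$. Apply Theorems 5(a) and 6 with a smaller $\varepsilon$. ∎

By (b), any upper bound on the expected discrepancy becomes a deterministic algorithm, and the algorithm need not know how the bound was proved. For example, if the matrix has rank $\varrho$, then $E\max_i\Delta_i\le\sqrt{\varrho\max_is_i}$. To see this, whiten $\Psi-s$ in the subspace that it spans and apply the Cauchy–Schwarz inequality.

For routing, each list consists of the candidate routes of one net, and the $n$ coordinates are the edges. The probabilities come from a fractional routing of congestion $W'$.

**THEOREM 8.** *Fix $0<\varepsilon<1$ and $c\ge1$. Let $W$ be the least congestion that randomized rounding of the given fractional routing attains, or improves on, with probability at least $n^{-c}$. In deterministic polynomial time we can find a routing of congestion at most*

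$$W+\varepsilon\big(\sqrt{W'\ln n}+\ln n\big).$$

*Proof.* Each $V_i$ is at most $W'$. Take the best selection on the list of Theorem 5(a). ∎

Packing programs and maximum multicommodity flow are handled in the same way. The objective becomes one more coordinate, to which a choice of profit $x\in[0,1]$ contributes $1-x$. Theorem 5(a) then applies, with its slack in both the capacities and the objective.

## 6. CONCLUDING REMARKS

Up to the stated slack, the best outcome of polynomially many independent roundings can be matched deterministically on every instance of vector selection. Three limitations remain.

(1) The term $\varepsilon\ln n$ comes from keeping $\beta$ constant, which Section 2 needs. At unit load, the bound of [15] is $O(\ln n/\ln\ln n)$, and this is smaller than our slack. Can the term be removed for arbitrary rounding probabilities?

(2) For rare events, the slack includes $\varepsilon\sqrt{V\ln(1/\delta)}$, which can exceed $\varepsilon(\sigma+\ln n)$. It arises from the terms proportional to $\lambda$ in (2.2) and (3.5). We do not know whether it is necessary.

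(3) The exponent of the running time grows very quickly with $1/\varepsilon$ and $c$. Is there an algorithm whose exponent is independent of $\varepsilon$?
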